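\documentclass[aps,pre,onecolumn,amssymb,amsmath,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}
\def\cp{\mathcal{P}}

\begin{document}

\title{A short derivation of the joint densities of level spacing ratios in random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the formulas of Atas, Bogomolny, Giraud, Vivo and Vivo for the joint density of the ratios of consecutive level spacings in $\beta$-ensembles, for all $N\geq 3$ and $\beta>0$. These are an integral formula for an arbitrary potential, and closed forms for the $\beta$-Hermite ensemble and for the $\beta$-Laguerre ensemble with purely exponential weight. Once the spectrum is suitably normalized, the remaining integral does not depend on the ratios, and both closed forms follow from homogeneity. We also prove the expected power-law tails of the ratio density for continuous potentials whose weight is bounded and rapidly decaying, and show that the upper tail is different for square real Wishart matrices.
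\end{abstract}

\maketitle

\section{Introduction}

Level spacings are the most common point of contact between Random Matrix Theory \cite{mehta,for} and the spectra of quantum systems, where they distinguish integrable from chaotic dynamics \cite{berry,bohigas}. A spacing has to be measured against the local density of levels, which may be poorly known. Oganesyan and Huse \cite{OgaHus07} therefore proposed to measure each spacing against its neighbor. For levels $\lambda_1<\dots<\lambda_N$, this leads to the ratios
\begin{equation}
r_j=\frac{s_{j+1}}{s_j},\qquad s_j=\lambda_{j+1}-\lambda_j .
\end{equation}

The distribution of the single ratio of a $3\times3$ Gaussian matrix was computed in \cite{atas}. Atas, Bogomolny, Giraud, Vivo and Vivo \cite{abgvv} then obtained the joint density of all $N-2$ ratios, and theirs is the only derivation of this result for general $N$ that we know. Later work includes the large-$N$ distribution in the unitary class \cite{nishigaki} and the tails of $k$th order ratios for Gaussian matrices of size $2k+1$ \cite{bhosale}. For $N=3$ the Gaussian density is known to become a power of a sine in an angular variable \cite{weissman,duarte}.

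A $\beta$-ensemble with potential $V$ on an interval $(a,b)$, finite or not, is given by the probability density of ordered eigenvalues
\begin{equation}
P(\lambda)=\frac1Z\,\Delta(\lambda)^\beta\prod_{i=1}^N w(\lambda_i),\qquad
\Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j),
\label{ensemble}
\end{equation}
where $Z$ is the normalization constant, $w=e^{-V}$ on $(a,b)$ and $w=0$ elsewhere. The $\beta$-Hermite ensemble (H) has $w(z)=e^{-z^2/2}$ on the real line. The $\beta$-Laguerre ensemble (L) has $w(z)=z^{\alpha-1}e^{-z/2}$ on $(0,\infty)$, with $\alpha>0$. As in \cite{abgvv}, the ratios $\mathbf r\in(0,\infty)^{N-2}$ can be traded for the variables
\begin{equation}
f_j=\frac{\lambda_{j+2}-\lambda_2}{\lambda_2-\lambda_1}=r_1+r_1r_2+\dots+r_1\cdots r_j,\qquad 0<f_1<\dots<f_{N-2}.
\end{equation}
We write $\cp(\mathbf r)$ and $\hat\cp(\mathbf f)$ for the two joint densities, and set
\begin{equation}
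y=(-1,0,f_1,\dots,f_{N-2}),\qquad m=N-1+\frac{\beta N(N-1)}2 .
\label{ym}
\end{equation}
Thus $y$ is a spectrum with ratios $\mathbf r$, and $\Delta(y)=\prod_jf_j(1+f_j)\prod_{j<k}(f_k-f_j)$.

Our aim is a simpler proof of the main result of \cite{abgvv}. It consists of three statements, valid for all $N\ge3$ and $\beta>0$.
\begin{enumerate}
\item For every potential for which \eqref{ensemble} is normalizable,
\begin{equation}
\hat\cp(\mathbf f)=\int_a^b d\lambda_1\int_{\lambda_1}^b d\lambda_2\,P(\lambda)\,(\lambda_2-\lambda_1)^{N-2},
\qquad
\cp(\mathbf r)=\hat\cp(\mathbf f)\prod_{j=1}^{N-2}r_j^{N-2-j},
\label{general}
\end{equation}
where $\lambda_{j+2}=\lambda_2+f_j(\lambda_2-\lambda_1)$ in the integrand.
\item For the $\beta$-Hermite ensemble,
\begin{equation}
\hat\cp(\mathbf f)=\frac{C_{\mathrm H}\,\Delta(y)^\beta}{\Big[1+\sum_jf_j^2-\frac1N\big(\sum_jf_j-1\big)^2\Big]^{m/2}},
\qquad
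C_{\mathrm H}=\sqrt{\frac{2\pi}{N}}\;\frac{2^{m/2-1}\,\Gamma(m/2)}{Z_{\mathrm H}}.
\label{hermite}
\end{equation}
\item For the $\beta$-Laguerre ensemble with $\alpha=1$, the case treated in \cite{abgvv},
\begin{equation}
\hat\cp(\mathbf f)=\frac{C_{\mathrm L}\,\Delta(y)^\beta}{\big(N-1+\sum_jf_j\big)^{m}},
\qquad
C_{\mathrm L}=\frac{2^{m+1}\,\Gamma(m)}{N Z_{\mathrm L}}.
\label{laguerre}
\end{equation}
\end{enumerate}
These are Eqs.~(35), (40), (54) and (62) of the arXiv version of \cite{abgvv}, whose exponents are $q=m/2$ and $s=m+1$.

The ratios determine a spectrum only up to a shift and a dilation. The proof uses this freedom to remove the ratios from the integral, which then has to be evaluated only for the sake of the constant. The ingredients are classical in other settings. Integration over shifts and dilations is the standard way to construct invariant tests in statistics \cite{hajek,wijsman,uthoff73}, and for independent normal and exponential samples, which correspond to $\beta=0$, see \cite{uthoff70}. Separating the trace and the radius in a Gaussian ensemble, and shifting a Laguerre spectrum by its smallest eigenvalue, are also familiar devices \cite{mehta,for}. In the literature on ratios, the trace is separated in \cite{bhosale}. The closest argument is that of Duarte-Filho \cite{duarte}, who uses polar coordinates on the traceless plane for $N=3$. Our proof relies on no result from these works.

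Section~\ref{joint} contains the whole proof, followed by a comparison with the original one. The next two sections are complements: Section~\ref{marginal} deals with the tails of the marginal density, and Section~\ref{overlap} with the overlapping ratios also studied in \cite{abgvv}. We conclude in Section~\ref{conclusions}.

\section{Joint probability density of consecutive ratios}
\label{joint}

\subsection{General potential}
\label{gen}

When the lower eigenvalues are held fixed, $\lambda_{j+2}=\lambda_2+s_1f_j=\lambda_{j+1}+s_jr_j$ gives $d\lambda_{j+2}=s_1\,df_j=s_j\,dr_j$. We make these one-variable substitutions for $\lambda_N,\dots,\lambda_3$ in turn. All integrands are non-negative, so the order of integration may be changed freely. Since $s_j=s_1r_1\cdots r_{j-1}$, the result is
\begin{equation}
d\lambda_3\cdots d\lambda_N=s_1^{N-2}\,d\mathbf f=s_1^{N-2}\prod_{j=1}^{N-2}r_j^{N-2-j}\,d\mathbf r .
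\label{volume}
\end{equation}
Multiplying by $P$ and integrating over $\lambda_1<\lambda_2$ proves \eqref{general}.

Now let $x=(x_1<\dots<x_N)$ be \emph{any} spectrum with ratios $\mathbf r$. The integral in \eqref{general} runs over the spectra with these same ratios, that is, over $\lambda_i=u+tx_i$ with $u$ real and $t>0$. Here $\lambda_2-\lambda_1=t(x_2-x_1)$, $d\lambda_1d\lambda_2=(x_2-x_1)\,du\,dt$ and $\Delta(\lambda)=t^{N(N-1)/2}\Delta(x)$. Hence
\begin{equation}
\hat\cp(\mathbf f)=C(x)\,(x_2-x_1)^{N-1}\Delta(x)^\beta,\qquad
C(x)=\frac1Z\int_{-\infty}^\infty du\int_0^\infty dt\;t^{m-1}\prod_{i=1}^Nw(u+tx_i).
\label{orbit}
\end{equation}
The factor multiplying $C(x)$ is invariant under shifts and homogeneous of degree $m$, and at $x=y$ it equals $\Delta(y)^\beta$. Therefore, for any real $c$ and any $\sigma>0$,
\begin{equation}
\hat\cp(\mathbf f)=C(x)\,\frac{\Delta(y)^\beta}{\sigma^m},\qquad x_i=\frac{y_i-c}{\sigma}.
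\label{master}
\end{equation}
This holds for each $\mathbf f$ separately, so $c$ and $\sigma$ may depend on $\mathbf f$. We choose them so that $C(x)$ is a constant.

\subsection{The $\beta$-Hermite case}
\label{herm}

Take $c=\frac1N\sum_iy_i$ and
\begin{equation}
\sigma^2=\sum_i(y_i-c)^2=1+\sum_jf_j^2-\frac1N\Big(\sum_jf_j-1\Big)^2 .
\end{equation}
Then $\sum_ix_i=0$ and $\sum_ix_i^2=1$, so that $\sum_i(u+tx_i)^2=Nu^2+t^2$ and
\begin{equation}
C(x)=\frac1{Z_{\mathrm H}}\int_{-\infty}^\infty e^{-Nu^2/2}\,du\int_0^\infty t^{m-1}e^{-t^2/2}\,dt=C_{\mathrm H}.
\end{equation}
Equation \eqref{master} is now \eqref{hermite}.

\subsection{The $\beta$-Laguerre case with $\alpha=1$}
\label{lag}

Take $c=y_1=-1$ and $\sigma=\sum_i(y_i-c)=N-1+\sum_jf_j$. Then $x_1=0$ and $\sum_ix_i=1$. The levels $u+tx_i$ are all positive exactly when $u>0$, and their sum is $Nu+t$, so that
\begin{equation}
C(x)=\frac1{Z_{\mathrm L}}\int_0^\infty e^{-Nu/2}\,du\int_0^\infty t^{m-1}e^{-t/2}\,dt=C_{\mathrm L}.
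\end{equation}
Equation \eqref{master} is now \eqref{laguerre}, and the proof is complete.

\subsection{Comparison with the original derivation}

Equation \eqref{volume} is the change of variables of \cite{abgvv}. Taking one variable at a time replaces the Jacobian matrix of $\lambda$ with respect to $\mathbf r$, the second Jacobian between $\mathbf r$ and $\mathbf f$, and the identity by which they cancel.

The main saving is in the closed forms. In \cite{abgvv} the Vandermonde product is split according to whether a pair contains $\lambda_1$ or $\lambda_2$. One is then left, for each ensemble, with a coupled double integral that depends on all the $f_j$ and whose value is given without the intermediate steps. Here no integral depending on the ratios is evaluated. The denominators of \eqref{hermite} and \eqref{laguerre} are both the $m$th power of the size $\sigma$ of the spectrum $y$, measured by the Euclidean distance from the mean in one case and by the total height above the lowest level in the other.

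The same proof gives more. Replace the product of weights in \eqref{ensemble} by any non-negative function of $\sum_i\lambda_i$ and $\sum_i\lambda_i^2$ for which the density is normalizable. With the choice of Section~\ref{herm}, $C(x)$ is still constant, and the constant must be $C_{\mathrm H}$ because $\hat\cp$ integrates to one. So \eqref{hermite} holds unchanged, as was noticed for $N=3$ in \cite{duarte}. Likewise \eqref{laguerre} holds when the product of weights is replaced by such a function of $\lambda_1$ and $\sum_i\lambda_i$.

As in \cite{abgvv}, the constant $Z$ is part of the data, and its value plays no role in the proof. For numerical use one can insert the classical evaluations \cite{mehta,for}, which for ordered eigenvalues and $\alpha=1$ are
\begin{equation}
Z_{\mathrm H}=\frac{(2\pi)^{N/2}}{N!}\prod_{j=1}^N\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},\qquad
Z_{\mathrm L}=\frac{2^{m+1}}{N!}\prod_{j=1}^N\frac{\Gamma(1+(j-1)\beta/2)\,\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.
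\end{equation}
For example, $N=3$ and $\beta=1$ give $m=5$, $Z_{\mathrm H}=\sqrt2\,\pi$ and $Z_{\mathrm L}=16$. The two densities are then $\frac{27}{8}(r+r^2)(1+r+r^2)^{-5/2}$ and $32(r+r^2)(2+r)^{-5}$, in agreement with \cite{atas,abgvv}.

\section{Tails of the marginal density of ratios}
\label{marginal}

Let $\rho_j$ be the density of $r_j$, and $\rho=\frac1{N-2}\sum_j\rho_j$. On the basis of examples with $N\le5$, it was suggested in \cite{abgvv} that $\rho(r)$ behaves as $r^\beta$ at zero and as $r^{-2-\beta}$ at infinity, whatever $N$ and $V$. This can be tested with a single one-variable substitution.

Use $\lambda_1$ and the spacings as coordinates, and put $s_{j+1}=rs_j$. With $\xi$ denoting $\lambda_1$ together with the spacings other than $s_{j+1}$, we have $\rho_j(r)=\int s_jP\,d\xi$. Equivalently,
\begin{align}
r^{-\beta}\rho_j(r)&=\frac1Z\int s_j^{1+\beta}\left(\frac{\Delta(\lambda)}{s_{j+1}}\right)^{\beta}\prod_iw(\lambda_i)\,d\xi,
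\label{small}\\
r^{2+\beta}\rho_j(r)&=\frac1Z\int s_{j+1}^{1+\beta}\left(\frac{\Delta(\lambda)}{s_{j}}\right)^{\beta}\prod_iw(\lambda_i)\,d\xi',
\label{large}
\end{align}
where $\xi'$ contains $s_{j+1}$ in place of $s_j$. Both quotients of $\Delta$ are polynomials in the spacings.

\emph{Bounded weights.} Assume that $V$ is finite and continuous on $(a,b)$, and that $(1+|z|)^nw(z)$ is bounded for every $n\geq0$. This covers the $\beta$-Hermite ensemble and the $\beta$-Laguerre ensembles with $\alpha\ge1$. For $r\le1$, the factors preceding the weights in \eqref{small} are bounded by a constant times a power of $1+|\xi|$. Each component of $\xi$ is at most $2\max_i|\lambda_i|$ in modulus, so the product of weights decays faster than any power of $1+|\xi|$, uniformly in $r$. Since $w$ is continuous except possibly at $a$ and $b$, the integrand converges for almost every $\xi$ as $r\to0$. Its limit is positive on a non-empty open set, because only $\lambda_{j+1}$ and $\lambda_{j+2}$ merge. By dominated convergence, \eqref{small} has a finite positive limit. The same reasoning applies to \eqref{large} as $r\to\infty$. Under these assumptions, for all $N\ge3$ and $\beta>0$, we thus have
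\begin{equation}
\rho(r)\sim c_0\,r^\beta\quad(r\to0),\qquad \rho(r)\sim c_\infty\,r^{-2-\beta}\quad(r\to\infty),
\label{tails}
\end{equation}
with positive constants that depend on $N$, $\beta$ and $V$.

\emph{Laguerre weights with $0<\alpha\le1/2$.} Take $j=1$ in \eqref{large}. As $r\to\infty$, $\lambda_2$ tends to $\lambda_1$. For fixed positive $s_2,\dots,s_{N-1}$, the limiting integrand is $\lambda_1^{2\alpha-2}$ times a function that is continuous and positive at $\lambda_1=0$, so its integral over $\lambda_1$ diverges. Fatou's lemma gives
\begin{equation}
r^{2+\beta}\rho(r)\to\infty\qquad(r\to\infty).
\end{equation}
Some assumption on $V$ is therefore necessary in \eqref{tails}. In particular, the second relation fails for every fixed $N\ge3$ for the Wishart matrices $\mathbf X^{T}\mathbf X$ with $\mathbf X$ a square real Gaussian matrix, which have $\beta=1$ and $\alpha=1/2$.

\section{Distribution of overlapping ratios}
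\label{overlap}

The $k$th overlapping ratio is $(\lambda_{n+k+1}-\lambda_n)/(\lambda_{n+k}-\lambda_{n-1})$. Its density was found in \cite{abgvv} in two cases, and both calculations can be shortened.

\subsection{Poisson levels}

For independent exponential spacings of mean one, the ratio is $(X+B)/(X+A)$, where $X$ is the sum of the $k$ shared spacings and $A$, $B$ are the two outer ones. For $0<r\le1$, it is less than $r$ exactly when $A$ exceeds the non-negative quantity $(1/r-1)X+B/r$. This event has probability
\begin{equation}
\big\langle e^{-(1/r-1)X}\big\rangle\,\big\langle e^{-B/r}\big\rangle=\frac{r^{k+1}}{1+r}.
\end{equation}
Differentiation gives the density $P_k(r)=r^k(k+1+kr)/(1+r)^2$ for $r<1$. Exchanging $A$ and $B$ gives $P_k(r)=r^{-2}P_k(1/r)$ for $r>1$. This is the formula of \cite{abgvv}.

\subsection{The $\beta$-Hermite ensemble with $N=4$ and $k=1$}

The ratio is now $r=(\lambda_4-\lambda_2)/(\lambda_3-\lambda_1)$, and $m=6\beta+3$. We normalize the spectrum to $x=(0,p,1,p+r)$, with $\max(0,1-r)<p<1$, and let $\bar x$ be its mean. As $x_i=p(y_i+1)$, Eq.~\eqref{hermite} reads
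\begin{equation}
\hat\cp(\mathbf f)=C_{\mathrm H}\,p^3\,\Delta(x)^\beta\Big[\sum_i(x_i-\bar x)^2\Big]^{-m/2}.
\end{equation}
From $f_1=1/p-1$ and $f_2=r/p$ we get $df_1df_2=p^{-3}dp\,dr$, which cancels the factor $p^3$. In terms of $v=2p+r-1$,
\begin{equation}
16\,\Delta(x)=r\,\big[v^2-(1-r)^2\big]\big[(1+r)^2-v^2\big],\qquad 4\sum_i(x_i-\bar x)^2=v^2+2+2r^2 .
\end{equation}
The density of the overlapping ratio is therefore, for all $r>0$ and $\beta>0$,
\begin{equation}
P_\beta(r)=4^{\beta+1}C_{\mathrm H}\,r^\beta\int_{|1-r|}^{1+r}
\frac{\big[v^2-(1-r)^2\big]^\beta\big[(1+r)^2-v^2\big]^\beta}{(v^2+2+2r^2)^{3\beta+3/2}}\,dv .
\end{equation}
The substitution $v=(1-r)(1+z)/(1-z)$ turns this into the two integrals given in \cite{abgvv}, over $0<z<r$ when $r<1$ and over $z>r$ when $r>1$.

\section{Conclusions}
\label{conclusions}

The joint density of spacing ratios is an integral of the eigenvalue density over the shifts and dilations of one spectrum, and that spectrum may be normalized at will. For the Gaussian weight and for the exponential weight on the half-line, there is a normalization that reduces the integral to a constant times the Vandermonde factor. This gives the joint densities of \cite{abgvv}, with their constants, for all $N\ge3$ and $\beta>0$. We have not repeated the explicit small-$N$ expansions and numerical comparisons of that paper. The power-law tails suggested there hold for continuous potentials with bounded, rapidly decaying weight, while the upper tail is heavier for Laguerre weights with $0<\alpha\le1/2$.

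\end{document}
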